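# Rates of Geometric Separation for Piecewise Smooth Functions with Edges and Corners

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Labate proved that $\ell^1$ minimization over wavelets and shearlets separates point singularities from polyhedra in $\mathbb R^3$: the relative error at level $j$, measured in the $\ell^1$-norm of the coefficients, tends to zero. We show that this error is $O(2^{-j})$, and we allow piecewise $C^\infty$ functions whose pieces are locally diffeomorphic to polyhedra, with no curvature hypothesis. The same minimization also separates the components in $L^2$, with relative error $O(2^{-j/2})$. If the unknowns are not required to be band-limited and the frames are suitably completed, the relative $L^2$ error in the band of the data improves to $O(2^{-j})$. Both rates $2^{-j}$ are attained by a thin circular cylinder. We prove corresponding results in every dimension $n\ge2$, with an additional logarithmic gap in the $L^2$ bounds when $n$ is even.

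*Key words and phrases*: cluster coherence, geometric separation, $\ell^1$ minimization, shearlets, uncertainty principle, wavelets.
*AMS Mathematics Subject Classification*: 42C15, 42C40.

## 1 Introduction

Volumetric data often mix features of different dimensions, such as isolated spots and interfaces between regions. Morphological Component Analysis [15], which builds on Basis Pursuit [2], takes such a mixture apart by assigning a frame to each kind of feature and looking for the splitting with the smallest coefficients in $\ell^1$.

Donoho and Kutyniok [4] gave the first asymptotic justification of this procedure. Using wavelets and curvelets, they separated points from a smooth curve in the plane, with a relative $L^2$ error that vanishes at fine scales. There are planar versions for shearlets [12], for thresholding [10] and for non-tight frames [3].

Guo and Labate [8] treated points and polyhedra in $\mathbb R^3$. Their theorem states no rate and measures the error in the $\ell^1$-norm of the coefficients. They regard this change of norm as essential for handling edges and vertices [8, Remark 2.1]. They later treated curved surfaces [9]. To our knowledge, that result concerns smooth surfaces of nonvanishing Gaussian curvature and again uses the $\ell^1$-norm, and neither $L^2$ separation nor the order of the error has been established in 3D in the presence of edges.

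In this paper we consider piecewise smooth functions with curved faces, edges and corners, in any dimension $n\geq 2$. For $n=3$ our results are as follows.

- For the minimization problem of [8], the relative $\ell^1$ error is $O(2^{-j})$ and the relative $L^2$ error is $O(2^{-j/2})$.
- For a variant in which the unknowns may leave the frequency band of the data, both errors, measured on the same three levels, are $O(2^{-j})$.
- For a thin cylinder, both errors are at least $c\,2^{-j}$, for every minimizer of either problem. For suitable shearlet windows this also holds for the unit cube.

We use the method of cluster coherence from [4] and the customary localization to cubes of side $2^{-j}$ (cf. [1, 7, 11]). Three further steps are needed. First, we include most of the coefficients generated by an edge in the cluster, so that its coherence is a small constant rather than $o(1)$. Second, we pass from $\ell^1$ to $L^2$ by an uncertainty inequality of the type introduced by Elad and Bruckstein [5] (see [13] for frames). Third, we localize the error by comparing a minimizer with a cut-off version of itself, as in Caccioppoli's inequality. The commutator estimate used there is in the spirit of Sjöstrand [14].

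Section 2 describes the model and states the theorems. The upper bounds are proved in Section 3 and the lower bounds in Section 4.

### 1.1 Notation

Points $x\in\mathbb R^n$ are columns, frequencies $\xi$ are rows, and $\hat g(\xi)=\int g(x)e^{-2\pi i\xi x}dx$. The inverse transform is $\check g$. The integer $j$ is always large, and
$$N=2^j,\qquad r=\frac{n-1}2,\qquad m=\Big\lfloor\frac n2\Big\rfloor,\qquad \mathcal L_j=\begin{cases}1,& n\text{ odd},\\ j^m,& n\text{ even}.\end{cases}$$
The positive constants $c,C$, and those implicit in $\simeq$, do not depend on $j$ or on the choice of a minimizer. A family of smooth functions is *bounded* if the supports lie in a fixed compact set and the derivatives of each order are uniformly bounded.

## 2 The geometric separation problem

We observe $f=\mathcal P+\mathcal T$. The pointlike component is
$$\mathcal P(x)=\sum_{y\in Y}c_y|x-y|^{-r},\tag{2.1}$$
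where $Y$ is finite and nonempty and $c_y\ne0$. The points may lie on the discontinuities of $\mathcal T$.

Let $O\subset\mathbb R^n$ be open, let $G$ be a $C^\infty$ diffeomorphism of $O$ onto an open set, and let $a\in C_c^\infty(O)$. The associated *corner function* takes the value
$$a(z)\,\chi_{[0,\infty)^n}(z)\quad\text{at }x=G(z),\tag{2.2}$$
and vanishes outside $G(O)$. We call $\mathcal T$ *piecewise smooth* if it agrees a.e. with a finite sum of corner functions. We say that $\mathcal T$ *has a jump* if, in some ball, $\mathcal T=a_0+a_1\chi_H$, where $a_0,a_1$ are smooth, $a_1$ has no zeros, and $H$ is one side of a smooth hypersurface through the center.

By a partition of unity, $a\chi_B$ is piecewise smooth whenever $a$ is smooth and $B$ is a compact smooth domain with corners. Examples are smoothly bounded domains, simplices, half-balls and cylinders. By triangulation, every nonzero finite sum of characteristic functions of polyhedra is piecewise smooth and has a jump. Thus our model contains that of [8].

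### 2.1 A Parseval frame of wavelets

Both frames are unions of systems of the following kind. Let $\Gamma$ be a real window and $L$ an invertible matrix such that $\gamma(\zeta)=\Gamma(\zeta L)$ is supported in $[-\frac12,\frac12]^n$. The pair $(\Gamma,L)$ generates the functions
$$|\det L|^{1/2}\,\check\gamma(Lx-k),\qquad k\in\mathbb Z^n,\tag{2.3}$$
with *centers* $L^{-1}k$. The coefficients of $g$ in this system are the Fourier coefficients of $|\det L|^{1/2}(\hat g\Gamma)(\zeta L)$ on that cube. Their squared moduli therefore sum to $\int|\hat g|^2\Gamma^2$, and a union of such systems is a Parseval frame if the squares of the windows sum to 1.

As in [8], let $W$ be real and smooth, supported in $\{\frac1{16}\le|\xi|_\infty\le\frac12\}$, with $\sum_{j'\in\mathbb Z}W^2(4^{-j'}\xi)=1$ for $\xi\ne0$. After a change of sign, these conditions force $W=1$ on $\{\frac18\le|\xi|_\infty\le\frac14\}$. Let $\widetilde W=1$ on $\{|\xi|_\infty\le\frac14\}$ and $\widetilde W=W$ elsewhere.

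The wavelets $\phi_\lambda$ of level $j'$ are generated by $(W(4^{-j'}\cdot),4^{j'}I)$. The *coarse system* of level $j_0$ is generated by $(\widetilde W(4^{-j_0}\cdot),4^{j_0}I)$. Together with the wavelets of levels $j'>j_0$, it forms a Parseval frame of $L^2(\mathbb R^n)$.

### 2.2 A Parseval frame of shearlets

Let $v$ be real and smooth, supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}v^2(u-l)=1$. In particular $v(0)^2=1$. Fix a level $j'$ and an integer $K\ge1$. For $1\le d\le n$ and integer vectors $\ell=(\ell_s)_{s\ne d}$ with $|\ell|_\infty\le K$, put
$$V_{d,\ell}(\xi)=\prod_{s\ne d}v\Big(K\frac{\xi_s}{\xi_d}-\ell_s\Big),\qquad \Sigma=\sum_{d,\ell}V_{d,\ell}^2\in[1,n].$$
For $\nu=(j',d,\ell)$, let $\theta_\nu$ be the row vector with entry $1$ in position $d$ and $\ell_s/K$ in position $s\neq d$. Define
$$\Gamma_\nu=W(4^{-j'}\cdot)\,V_{d,\ell}\,\Sigma^{-1/2},\qquad (L_\nu x)_d=4^{j'}\theta_\nu x,\qquad (L_\nu x)_s=4^{j'}x_s/K\quad(s\ne d).$$
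The shearlets $\psi_\eta$, $\eta=(\nu,k)$, are generated by $(\Gamma_\nu,L_\nu)$. The squares of the windows of level $j'$ sum to $W^2(4^{-j'}\cdot)$.

Unless stated otherwise, $K=2^{j'}$. On the support of $V_{d,\ell}$ we have $\Sigma=1$ unless $|\ell|_\infty\ge K-1$. So for $n=3$ these are the shearlets of [8], except next to the boundaries of the pyramids. Some modification is needed there in [8] too, and the factor $\Sigma^{-1/2}$ is our explicit choice.

The functions $\gamma_\nu(\zeta)=\Gamma_\nu(\zeta L_\nu)$ form a bounded family, supported in
$$\{|\zeta|_\infty\le\tfrac12,\ |\zeta_d|\ge\tfrac1{32}\}.\tag{2.4}$$
Indeed, $\|4^{-j'}L_\nu\|\le C$; for $\xi=\zeta L_\nu$ the slopes are $\xi_s/\xi_d=(\ell_s+\zeta_s/\zeta_d)/K$; and the derivatives of order $l$ of $\Sigma$ in the slopes are $O(K^l)$. We also have $\det L_\nu=4^{nj'}K^{1-n}$ and $\|L_\nu^{-1}\|\le CK4^{-j'}$.

### 2.3 Main theorem

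Let $\hat F_j=W(4^{-j}\cdot)$, and let $f_j,\mathcal P_j,\mathcal T_j$ be the convolutions of $f,\mathcal P,\mathcal T$ with $F_j$. They belong to the space $\mathcal F_j$ of $L^2$ functions with spectrum in $\{N^2/16\le|\xi|_\infty\le N^2/2\}$. Let $\Lambda_j$ and $M_j$ index the wavelets and shearlets of levels $j-1,j,j+1$. All other levels are orthogonal to $\mathcal F_j$. For $p=1,2$ put
$$\|g\|_{p,\Phi}^p=\sum_{\lambda\in\Lambda_j}|\langle g,\phi_\lambda\rangle|^p,\qquad \|g\|_{p,\Psi}^p=\sum_{\eta\in M_j}|\langle g,\psi_\eta\rangle|^p.$$
Then $\|g\|_{2,\Phi}=\|g\|_{2,\Psi}\ge\|F_j*g\|_2$ for all $g\in L^2$, and $\|g\|_{2,\Phi}=\|g\|_2$ for $g\in\mathcal F_j$.

The problem of [8, (2.13)], with band-limited unknowns as in the proof given there, is
$$\text{minimize }\ \|U\|_{1,\Phi}+\|T\|_{1,\Psi}\quad\text{subject to } U+T=f_j,\quad U,T\in\mathcal F_j.\tag{2.5}$$

We also consider a relaxation of (2.5). Let $j_0=\lfloor j/2\rfloor$. Let $\{\phi_\lambda:\lambda\in\Lambda^+\}$ consist of the coarse system of level $j_0$ and the wavelets of levels $j'>j_0$. Let $\{\psi_\eta:\eta\in M^+\}$ consist of the same coarse system and the shearlets of levels $j'>j_0$ with
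$$K=\min(2^{j'},2^{2j'-j+1}).$$
(The freedom to choose the number of shears at each level is also used in [6].) These are Parseval frames of $L^2$, and the levels $j'\ge j-1$ are unchanged. Their purpose is that no element is much longer than $2^{-j}$: all their matrices satisfy
$$\|L^{-1}\|\le C/N.\tag{2.6}$$
The relaxed problem is
$$\text{minimize }\ \sum_{\lambda\in\Lambda^+}|\langle U,\phi_\lambda\rangle|+\sum_{\eta\in M^+}|\langle T,\psi_\eta\rangle|\quad\text{subject to } U+T=f_j,\quad U,T\in L^2.\tag{2.7}$$
On $\mathcal F_j$ the two costs coincide. They are coercive and weakly lower semicontinuous on their feasible sets, and we will see that they are finite at $(\mathcal P_j,\mathcal T_j)$. Hence both problems have minimizers. For a minimizer $(U_j,T_j)$ define
$$\mathcal R_p(j)=\frac{\|U_j-\mathcal P_j\|_{p,\Phi}+\|T_j-\mathcal T_j\|_{p,\Psi}}{\|\mathcal P_j\|_{p,\Phi}+\|\mathcal T_j\|_{p,\Psi}},\qquad p=1,2.$$
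The main theorem of [8] says that $\mathcal R_1(j)\to0$ for (2.5) and polyhedra in $\mathbb R^3$.

**Theorem 2.1.** *Let $n\ge2$, let $\mathcal P$ be given by (2.1), and let $\mathcal T$ be piecewise smooth with a jump. For all large $j$:*

*(i) every minimizer of (2.5) satisfies*
$$\mathcal R_1(j)\le C\mathcal L_j\,2^{-mj},\qquad \mathcal R_2(j)\le C\mathcal L_j\,2^{-(m-r/2)j};$$

*(ii) every minimizer of (2.7) satisfies*
$$\mathcal R_1(j)\le C\mathcal L_j\,2^{-mj},\qquad \mathcal R_2(j)\le C\mathcal L_j\,2^{-(m+r)j/2}.$$

For $n=3$ we have $m=r=\mathcal L_j=1$, which gives the rates in the introduction.

**Theorem 2.2.** *Let $\mathcal P$ be given by (2.1) and let $\mathcal T=\chi_B$, where one of the following holds:*

*(a) $n$ is even and $B=[0,1]^n$;*

*(b) $n\geq3$ is odd and $B=\{0\le x_1\le1,\ x_s^2+x_{s+m}^2\le\rho^2\text{ for }2\le s\le m+1\}$, with $\rho>0$ sufficiently small;*

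*(c) $n=3$, $B=[0,1]^3$, and $v$ is sufficiently close to $\chi_{[-1/2,1/2]}$ in $L^1$.*

*The thresholds in (b) and (c) depend only on $n$ and $W$. Then, for all large $j$, every minimizer of (2.5) or (2.7) satisfies*
$$\mathcal R_1(j)\ge c\,\mathcal L_j\,2^{-mj},\qquad \mathcal R_2(j)\ge c\,2^{-(m+r)j/2}.$$

Thus the bound for $\mathcal R_1$ is optimal in every dimension, including the logarithm. The bound for $\mathcal R_2$ in (ii) is optimal in odd dimensions, and optimal up to $j^m$ in even dimensions.

**Remark 2.1.** In [4] the $L^2$ error is bounded by the $\ell^1$ error. In case (b), the absolute $\ell^1$ error is of order $2^{-j}$, which is also the order of $\|\mathcal P_j\|_2$ and $\|\mathcal T_j\|_2$ (see (3.7) and Lemma 3.6). So that comparison cannot prove $L^2$ separation for our class in $\mathbb R^3$, however the clusters are chosen.

## 3 Proof of main theorem

We first reduce the theorem to the construction of suitable clusters. Let $\iota$ range over the disjoint union of $\Lambda^+$ and $M^+$. Write $x_\iota$ for the center of the corresponding frame element and $g_\iota$ for the corresponding coefficient of $g$. Put
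$$w(x)=(1+N|x|)^{n+1},$$
so that $w(x+x')\le w(x)w(x')$.

**Lemma 3.1.** *Let $\lambda\in\Lambda^+$ and $\eta\in M^+$, with $\lambda\in\Lambda_j$ or $\eta\in M_j$. Then*
$$|\langle\phi_\lambda,\psi_\eta\rangle|\le CN^{-r}w(x_\lambda-x_\eta)^{-2}.\tag{3.1}$$
*Consequently, for $g\in L^2$,*
$$\|g\|_{2,\Psi}^2\le CN^{-r}\sum_{\lambda\in\Lambda^+}\sum_{\eta\in M_j}|g_\lambda||g_\eta|\,w(x_\lambda-x_\eta)^{-2}.\tag{3.2}$$

*Proof.* The inner product vanishes unless both levels lie in $[j-2,j+2]$. If $\lambda$ has level $j'$ and $\eta=(\nu,k)$, its modulus is
$$2^{-nj'}|\det L_\nu|^{1/2}\,|\check\gamma(L_\nu x_\lambda-k)|,\qquad \gamma(\zeta)=\gamma_\nu(\zeta)W(4^{-j'}\zeta L_\nu).$$
These $\gamma$ form a bounded family and $\det L_\nu\simeq N^{n+1}$, so (3.1) follows from (2.6). For (3.2), write $|g_\eta|^2=\overline{g_\eta}\sum_\lambda g_\lambda\langle\phi_\lambda,\psi_\eta\rangle$ and sum over $M_j$. $\square$

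Next we introduce band-limited weights. Choose a nonzero Schwartz function $\varrho\ge0$ with spectrum in the unit ball and $\int\varrho\le1$. Let $\omega_0=\varrho*(1+|\cdot|)^{-n-1}$. Then $0<\omega_0\le1$, $\omega_0\simeq(1+|\cdot|)^{-n-1}$ and $|\nabla\omega_0|\le C\omega_0$. For $0<\epsilon\le\frac1{100}$ and $y\in\mathbb R^n$ set
$$\omega(x)=\omega^y(x)=\omega_0(\epsilon N(x-y)).$$
With constants independent of $\epsilon$ and $y$,
$$\omega(x)\le C\omega(x')w(x-x'),\qquad |\omega(x)-\omega(x')|\le C\epsilon\,\omega(x)\,w(x-x')^2.\tag{3.3}$$
For a weight, $\omega_\iota$ denotes the value $\omega(x_\iota)$.

**Lemma 3.2.** *For $g\in L^2$,*
$$\sum_\iota|(\omega g)_\iota-\omega_\iota g_\iota|\le C\epsilon\sum_\iota\omega_\iota|g_\iota|,$$
*where $C$ is independent of $\epsilon$ and $y$.*

*Proof.* Let $\{u_\iota\}$ be either of the two frames. After expanding $g$ in that frame, it suffices to prove
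$$\sum_\iota|\langle(\omega-\omega_\iota)u_{\iota'},u_\iota\rangle|\le C\epsilon\,\omega_{\iota'}\tag{3.4}$$
for each $\iota'$. Let $u_{\iota'}$ be generated by $(\Gamma',L')$. The spectrum of $(\omega-\omega_\iota)u_{\iota'}$ lies within $\epsilon N$ of $\operatorname{supp}\Gamma'$.

At a level $j'>j_0$ we have $|\xi|_\infty\ge N/8$. A displacement by $\epsilon N$ therefore changes the level by $O(1)$ and the direction by $O(N4^{-j'})=O(1/K)$. The values of $K$ at adjacent levels are comparable, and they are bounded at the levels next to the coarse system. Hence only $O(1)$ pairs $(\Gamma,L)$ contribute to (3.4), and each has $\det L\simeq\det L'$.

For one such pair, (2.3), (2.6) and (3.3) give
$$\sum_{\iota\text{ from }(\Gamma,L)}|\omega(x)-\omega_\iota||u_\iota(x)|\le C\epsilon\,\omega(x)|\det L|^{1/2},\qquad \int\omega|u_{\iota'}|\le C\omega_{\iota'}|\det L'|^{-1/2}.$$
Together these imply (3.4). $\square$

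Let $c_\lambda=\langle\mathcal P_j,\phi_\lambda\rangle$ and $c_\eta=\langle\mathcal T_j,\psi_\eta\rangle$. This sequence is summable by (3.7) and Lemma 3.6 below. For a minimizer, put
$$E=U_j-\mathcal P_j=\mathcal T_j-T_j.$$
For $S\subset\Lambda_j\cup M_j$ define
$$\mu(S)=N^{-r}\sup_x\sum_{\iota\in S}w(x-x_\iota)^{-1}.$$
By (3.1), this quantity controls the cluster coherences of [4]. The next result is a weighted form of [4, Proposition 2.1].

**Proposition 3.3.** *There are $\mu_0,\epsilon>0$, independent of $j$, such that $\mu(S)\le\mu_0$ implies*
$$\sum_\iota\omega_\iota|E_\iota|\le4\sum_{\iota\notin S}\omega_\iota|c_\iota|\tag{3.5}$$
*in the following cases: $\omega\equiv1$ for either problem, and $\omega=\omega^y$, $y\in\mathbb R^n$, for problem (2.7).*

*Proof.* Set $e_\lambda=E_\lambda$ and $e_\eta=-E_\eta$, so that the minimal cost is $\sum|c_\iota+e_\iota|\le\sum|c_\iota|$. In particular the left side $X$ of (3.5) is finite.

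For $\iota\in S$, compute $E_\iota$ by expanding $E$ in the other frame. By (3.1) and (3.3),
$$\sum_{\iota\in S}\omega_\iota|e_\iota|\le CN^{-r}\sum_{\iota'}\omega_{\iota'}|e_{\iota'}|\sum_{\iota\in S}w(x_\iota-x_{\iota'})^{-1}\le C\mu(S)X.$$

The pair $(\mathcal P_j+(1-\omega)E,\ \mathcal T_j-(1-\omega)E)$ is feasible in each of the stated cases. Minimality, Lemma 3.2 (trivial if $\omega\equiv1$) and convexity give
$$\sum|c_\iota+e_\iota|\le\sum|c_\iota+(1-\omega_\iota)e_\iota|+C\epsilon X\le\sum(1-\omega_\iota)|c_\iota+e_\iota|+\sum\omega_\iota|c_\iota|+C\epsilon X.$$
Thus $\sum\omega_\iota(|c_\iota+e_\iota|-|c_\iota|)\le C\epsilon X$. Since $|c+e|-|c|\ge|e|-2\min(|c|,|e|)$, we obtain
$$X\le C(\mu(S)+\epsilon)X+2\sum_{\iota\notin S}\omega_\iota|c_\iota|.$$
Choose $\mu_0$ and $\epsilon$ with $C(\mu_0+\epsilon)\le\frac12$. $\square$

From now on $\epsilon$ is fixed, so that $\omega^y(x)\simeq w(x-y)^{-1}$. We construct $S=S_1\cup S_2$ in the next two subsections. Fix any $R_0\ge4n$.

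### 3.1 Estimate for the point singularities

The Fourier transform of $|x|^{-r}$ is a nonzero multiple of $|\xi|^{-r-1}$. Rescaling $\xi$ by $N^2$ and integrating by parts gives, for every $R$ and $\lambda\in\Lambda_j$,
$$|c_\lambda|\le C_RN^{-1}\sum_{y\in Y}(1+N^2|x_\lambda-y|)^{-R}.\tag{3.6}$$
Also $\mathcal P_j=N^{2r}\sum_yc_yP_0(N^2(\cdot-y))$ for a fixed nonzero Schwartz function $P_0$. Hence
$$\|\mathcal P_j\|_{1,\Phi}\simeq\|\mathcal P_j\|_2\simeq N^{-1}.\tag{3.7}$$
Let $S_1=\{\lambda\in\Lambda_j:\operatorname{dist}(x_\lambda,Y)\le N^{-2+1/(4n)}\}$. This set has $O(N^{1/4})$ elements. Using $r\ge\frac12$, and (3.6) with $R$ large, we get
$$\mu(S_1)\le CN^{-1/4},\qquad \delta_{\mathcal P}:=\sum_{\lambda\notin S_1}|c_\lambda|\le CN^{-R_0}.\tag{3.8}$$

### 3.2 Estimate for the piecewise smooth singularities

Choose $\beta\in C_c^\infty((-1,1)^n)$ with $\sum_{q\in\mathbb Z^n}\beta(\cdot-q)=1$. Split each corner function into pieces $\mathcal T^q$ by replacing $a(z)$ in (2.2) with $a(z)\beta(Nz-q)$. We keep only the nonzero pieces and suppress the index of the corner function, so that $\mathcal T=\sum_q\mathcal T^q$. All coordinates of such a $q$ are nonnegative. Put
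$$y_q=G(q/N),\qquad Z(q)=\{s:q_s=0\},\qquad h(q)=\#Z(q).$$
In 3D, the values $h=1,2,3$ correspond to faces, edges and vertices. There are $O(N^{n-h})$ pieces with $h(q)=h$. Since $G$ is bi-Lipschitz on compact sets,
$$\sup_x\sum_qw(x-y_q)^{-1}\le C.\tag{3.9}$$

In the rest of the paper, $\nu=(j',d,\ell)$ has $|j'-j|\le1$. Let $\alpha=4^{j'}N^{-1}\theta_\nu G'(q/N)$, a row vector with $|\alpha|\simeq N$. Given a large integer $R$, set
$$b_q(\nu)=N^{-r}\prod_{s\in Z(q)}(1+|\alpha_s|)^{-1}\prod_{s\notin Z(q)}(1+|\alpha_s|)^{-R}.$$

**Lemma 3.4.** *Let $\gamma$ range over a bounded family supported in (2.4). Then*
$$\big|\big\langle\mathcal T^q,|\det L_\nu|^{1/2}\check\gamma(L_\nu\cdot-k)\big\rangle\big|\le C_R\,b_q(\nu)\,(1+|k-L_\nu y_q|)^{-R}.$$

*Proof.* Assume $d=1$ and substitute $x=G((q+u)/N)$, $u\in[-1,1]^n$. Taylor's formula gives
$$L_\nu x=L_\nu y_q+(\alpha u,0,\dots,0)^{\mathsf T}+Q(u),$$
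where $Q$ and its derivatives of each order are uniformly bounded. Indeed, the first component of $Q$ is $4^{j'}$ times a second-order remainder, and the others are $2^{j'}$ times first-order remainders.

The inner product therefore equals
$$|\det L_\nu|^{1/2}N^{-n}\int e^{2\pi i\zeta(k-L_\nu y_q)}I(\zeta)\,d\zeta,\qquad I(\zeta)=\int_{\{u_s>0,\ s\in Z(q)\}}H(\zeta,u)e^{-2\pi i\zeta_1\alpha u}\,du.$$
The prefactor is $\simeq N^{-r}$, and the amplitudes
$$H(\zeta,u)=\overline{\gamma(\zeta)}\,\beta(u)\,(a|\det G'|)((q+u)/N)\,e^{-2\pi i\zeta Q(u)}$$
form a bounded family.

Substitute $u=u'/|\zeta_1|$. The domain of integration is a cone, so it is unchanged. By (2.4) the amplitudes remain a bounded family. On each half-space $\pm\zeta_1>0$ the exponential becomes $e^{\mp2\pi i\alpha u'}$, so derivatives in $\zeta$ fall only on the amplitude.

For each $s$ with $|\alpha_s|\ge1$, integrate by parts in $u'_s$: once if $s\in Z(q)$, and $R$ times otherwise. Boundary terms occur only in the first case. They carry the factor $\alpha_s^{-1}$ and are integrals of the same form in the remaining variables. Thus every derivative of $I$ is $O(N^rb_q(\nu))$. Integration by parts in $\zeta$ finishes the proof. $\square$

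The lemma applies to $t^q_\eta=\langle F_j*\mathcal T^q,\psi_\eta\rangle$, with $\gamma=\gamma_\nu W(4^{-j}\cdot L_\nu)$. Note that $c_\eta=\sum_qt^q_\eta$.

**Lemma 3.5.** *Let $0<p\le1$ and $h=h(q)\ge1$. For $R$ large in terms of $p$ and $n$,*
$$\sum_{\eta\in M_j}w(x_\eta-y_q)|t^q_\eta|^p\le C\sum_\nu b_q(\nu)^p\le\begin{cases}C_pN^{-(r+1)p+(h-1)(1-p)},&p<1,\\ CN^{-r-1}j^{h-1},&p=1.\end{cases}$$
*If $h(q)=0$, the left side decays faster than every power of $N$.*

*Proof.* By (2.6), $w(x_\eta-y_q)\le C(1+|k-L_\nu y_q|)^{n+1}$. Summing Lemma 3.4 over $k$ gives the first inequality.

For the second, group the windows according to an index $s_0$ at which $|\alpha_s|$ is largest, so that $|\alpha_{s_0}|\simeq N$. If $s_0\notin Z(q)$, then $b_q(\nu)\le CN^{-R}$. There are $O(N^{n-1})$ windows, so these terms are negligible. This also settles the case $h=0$.

Suppose $s_0\in Z(q)$, and consider the points $\sigma=(N\alpha_s/\alpha_{s_0})_{s\ne s_0}\in[-N,N]^{n-1}$. Any cap of radius $1/N$ contains $O(1)$ of the lines $\mathbb R\theta_\nu$. The same holds for the lines $\mathbb R\alpha$, because $G'(q/N)$ and its inverse are bounded. Hence each unit cube contains $O(1)$ points $\sigma$, counted with multiplicity. Since $|\sigma_s|\simeq|\alpha_s|$, the group contributes at most
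$$CN^{-(r+1)p}\Big(\sum_{|l|\le N}(1+|l|)^{-p}\Big)^{h-1}\Big(\sum_{l\in\mathbb Z}(1+|l|)^{-Rp}\Big)^{n-h}.\qquad\square$$

**Lemma 3.6.** *We have $\|\mathcal T_j\|_{1,\Psi}\simeq N^{r-1}$ and $\|\mathcal T_j\|_2\simeq N^{-1}$.*

*Proof.* Summing Lemma 3.5 with $p=1$ over $q$ gives $\|\mathcal T_j\|_{1,\Psi}\le CN^{r-1}$. Since $\|\mathcal T_j\|_\infty\le C$ and $\|\psi_\eta\|_{L^1}\le CN^{-r-1}$ for $\eta\in M_j$,
$$\|\mathcal T_j\|_2^2\le C\|\mathcal T_j\|_{L^1}\le CN^{-r-1}\|\mathcal T_j\|_{1,\Psi}.$$
It remains to prove $\|\mathcal T_j\|_2^2\ge cN^{-2}$. Let $y$ lie on the hypersurface where $\mathcal T$ jumps, with unit normal $\mathbf n$ pointing into $H$. Since $\int\check W=0$, dominated convergence gives
$$\mathcal T_j(y+tN^{-2}\mathbf n)\to a_1(y)\int_{u\cdot\mathbf n<t}\check W(u)\,du.$$
The $t$-derivative of the last integral has Fourier transform $\tau\mapsto W(\tau\mathbf n^{\mathsf T})$, which is not identically zero. Fatou's lemma in normal coordinates gives $\liminf N^2\|\mathcal T_j\|_2^2>0$. $\square$

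We now choose a set $S^q\subset M_j$ for each piece. Its weighted size and tail are
$$n_q=\sum_{\eta\in S^q}w(x_\eta-y_q),\qquad \delta_q=\sum_{\eta\in M_j\setminus S^q}w(x_\eta-y_q)|t^q_\eta|.$$
If $S^q=\{\eta:|t^q_\eta|>\tau\}$, then $n_q$ and $\delta_q$ are at most $\tau^{-p}$ and $\tau^{1-p}$ times the sum in Lemma 3.5, respectively. Write $h=h(q)$, and let $A$ be a large constant.

- If $h=0$, take $S^q=\emptyset$. Then $\delta_q\le CN^{n-R_0}$.
- If $1\le h<r+1$, take $\tau=N^{-R_0}$ and $p=1/(4R_0)$. Since $h-1\le r-\frac12$, we get $n_q\le CN^{r-1/4}$ and $\delta_q\le CN^{n-R_0}$.
- If $h=r+1$, take $\tau=AN^{-n}$ and $p=\frac12$. The sum in Lemma 3.5 is $O(N^{-1/2})$, so $n_q\le CA^{-1/2}N^r$ and $\delta_q\le CA^{1/2}N^{-r-1}$, with $C$ independent of $A$.
- If $h>r+1$, take $S^q=\emptyset$. Then $\delta_q\le CN^{-r-1}j^{h-1}$.

The third case occurs only in odd dimensions. In 3D it is the case of the edges.

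Let $S_2=\bigcup_qS^q$. From $w(x-x_\eta)^{-1}\le w(x_\eta-y_q)\,w(x-y_q)^{-1}$ and (3.9) we get
$$\mu(S_2)\le C(A^{-1/2}+N^{-1/4}).$$
By this and (3.8), we can fix $A$ so that $\mu(S_1\cup S_2)\le\mu_0$ for all large $j$.

The smallest integer $h\ge r+1$ is $m+1$. Recalling that there are $O(N^{n-h})$ pieces with $h(q)=h$, we obtain
$$\sum_q\delta_q\le C\mathcal L_jN^{r-1-m},\qquad \sum_q\delta_q^2\le C\mathcal L_j^2N^{-2-m}.\tag{3.10}$$

*Proof of Theorem 2.1.* For either problem, Proposition 3.3 with $\omega\equiv1$, (3.8) and (3.10) give
$$\sum_\iota|E_\iota|\le C\mathcal L_jN^{r-1-m}.$$
By (3.2), it follows that $\|E\|_{2,\Psi}\le C\mathcal L_jN^{r/2-1-m}$. By (3.7) and Lemma 3.6, the denominators of $\mathcal R_1$ and $\mathcal R_2$ are $\simeq N^{r-1}$ and $\simeq N^{-1}$. This proves (i) and the first bound in (ii).

For problem (2.7), let $X(y)=\sum_\iota\omega^y_\iota|E_\iota|$ for $y\in N^{-1}\mathbb Z^n$. Proposition 3.3 gives
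$$X(y)\le C\sum_q\delta_q\,w(y-y_q)^{-1}+C\sum_{\lambda\notin S_1}|c_\lambda|\,w(y-x_\lambda)^{-1}.$$
We have $\sum_yw(y-x)^{-1}\le C$ uniformly in $x$. The second term therefore has $\ell^1$-norm in $y$ at most $C\delta_{\mathcal P}$. Applying the Cauchy–Schwarz inequality and (3.9) to the first term, we find
$$\sum_yX(y)^2\le C\sum_q\delta_q^2+C\delta_{\mathcal P}^2\le C\mathcal L_j^2N^{-2-m}.$$
Finally, $w(x_\lambda-x_\eta)^{-2}\le C\sum_y\omega^y_\lambda\omega^y_\eta$, as one sees by keeping only a grid point nearest to $x_\lambda$. So (3.2) yields
$$\|E\|_{2,\Psi}^2\le CN^{-r}\sum_yX(y)^2\le C\mathcal L_j^2N^{-2-m-r}.$$
This is the second bound in (ii). $\square$

**Remark 3.1.** If $\mathcal T$ is a finite sum of smooth functions restricted to smoothly bounded compact domains, the charts can be chosen so that $h(q)\le1$ for all $q$. Since $R_0$ is arbitrary, the proof then shows that both errors decay faster than every power of $2^{-j}$, whatever the curvature. The power laws in Theorem 2.2 are thus caused by edges and corners.

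## 4 Proof of the lower bounds

We construct a part $g$ of $\mathcal T_j$, associated with the edges, that costs less in wavelets than in shearlets. A minimizer must then make an error comparable to $g$.

Choose smooth functions $0\le\beta_0,\beta_1\le1$. The function $\beta_0$ is supported in $[-\frac12,\frac12]$ and equals 1 on $[-\frac14,\frac14]$. The function $\beta_1$ is supported in $[\frac14,\frac12]$ and equals 1 on $[0.3,0.4]$. Let $\kappa_2,\dots,\kappa_{m+1}\in(0,1]$ have product $\kappa\ge N^{-1/2}$, and put $\kappa_s=1$ for the other $s$. In cases (b) and (c), all $\kappa_s$ equal 1. Define
$$\Theta(\xi)=\prod_{s=2}^{m+1}\beta_1\Big(\frac{\xi_s}{\kappa_s\xi_1}\Big)\prod_{s>m+1}\beta_0\Big(\frac{\xi_s}{\xi_1}\Big),\qquad \hat g=\Theta\,\widehat{\mathcal T_j},\qquad \Delta=N^{r-1-m}.$$
Thus $\Delta=N^{-1}$ for odd $n$ and $\Delta=N^{-3/2}$ for even $n$.

Let $\mathcal D$ be the set of $\nu$ for which $\operatorname{supp}\Gamma_\nu$ meets $\operatorname{supp}\Theta$. We also write $\eta\in\mathcal D$ if $\eta=(\nu,k)$ with $\nu\in\mathcal D$. For large $j$, these windows have $d=1$ and
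$$\kappa_s/5\le(\theta_\nu)_s\le3\kappa_s/5,\qquad 2\le s\le m+1.\tag{4.1}$$
All estimates below are uniform in the $\kappa_s$.

**Lemma 4.1.** *We have*
$$\sum_{\eta\in\mathcal D}|g_\eta|^{2/3}\le C\Delta^{2/3}(N^{n-1}\kappa)^{1/3},\qquad \sum_{\eta\in\mathcal D}|g_\eta-\Theta(\theta_\nu)c_\eta|=o(\Delta).$$

*Proof.* Since $\kappa_s\ge N^{-1/2}$, the function $\Theta(\zeta L_\nu)-\Theta(\theta_\nu)$ and its derivatives are $O(N^{-1/2})$ on the set (2.4). By Lemma 3.4, both $|g_\eta|$ and $N^{1/2}|g_\eta-\Theta(\theta_\nu)c_\eta|$ are at most
$$C\sum_qb_q(\nu)(1+|k-L_\nu y_q|)^{-R}.$$

The set $B$ is a product of intervals and discs, and we use product charts. On an interval the charts are $x_s=\pm z_s+\text{const}$. Inside a disc they are translations. Near its boundary, $z_s$ is the signed distance to the circle and $z_{s+m}$ is the angle. Coordinates that do not define a boundary are shifted to be positive on $\operatorname{supp}a$.

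Let $\nu\in\mathcal D$ and $s\le m+1$. By (4.1), the block of $\alpha$ belonging to the factor that contains $x_s$ has length at least $cN^{1/2}$. If $s\notin Z(q)$, no index of that block is in $Z(q)$, so $b_q(\nu)\le CN^{-R/2}$. We may therefore restrict to pieces with $Z(q)\supset\{1,\dots,m+1\}$.

For these pieces and $p=\frac23$,
$$\sum_{\nu\in\mathcal D}b_q(\nu)^p\le C\kappa^{1-p}N^{-(r+1)p+(h-1)(1-p)}.$$
For $\kappa=1$ this is Lemma 3.5. For the cube, $|\alpha_s|\simeq|\ell_s|$ for $s\ge2$, and restricting the sum over $\ell_s$ to $|\ell_s|\le CN\kappa_s$ gives the factor $\kappa_s^{1-p}$.

Summing over $k$ and over the $O(N^{n-h})$ pieces for each $h\ge m+1$ proves the first claim. With $p=1$, Lemma 3.5 bounds the second sum by $CN^{-1/2}j^n\Delta$. $\square$

**Lemma 4.2.** *In case (a), assume $\kappa\ge A_0N^{-1/2}$ for a sufficiently large constant $A_0$. Then, in all three cases and for large $j$,*
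$$\sum_{\eta\in\mathcal D}\Theta(\theta_\nu)|c_\eta|-\|g\|_{1,\Phi}\ge c\Delta.$$

*Proof.* The distribution $\partial_1\cdots\partial_{m+1}\chi_B$ is a measure. Its total variation $V_B$ is $2^{m+1}$ for the cube and $2(4\rho)^m$ in case (b). The function $g$ is obtained from this measure by the Fourier multiplier
$$\Theta(\xi)W(N^{-2}\xi)\prod_{s\le m+1}(2\pi i\xi_s)^{-1}.$$
After the substitution $\xi_s=N^2\kappa_s\zeta_s$, the multiplier is $N^{-2m-2}\kappa^{-1}$ times a member of a bounded family. Hence $\|g\|_{L^1}\le CN^{-2m-2}\kappa^{-1}V_B$. Since $\sum_{\lambda\in\Lambda_j}|\phi_\lambda(x)|\le CN^n$,
$$\|g\|_{1,\Phi}\le C_WN^{n-2m-2}\kappa^{-1}V_B,\tag{4.2}$$
where $C_W$ does not depend on $\rho$ or $v$.

Now let $\nu=(j,1,\ell)$ satisfy $\Theta(\theta_\nu)=1$. For $t\in[N^2/8,N^2/4]$, both $\hat F_j$ and $|\Gamma_\nu|$ equal 1 at $t\theta_\nu$. A continuous function is bounded by the $\ell^1$-norm of its Fourier coefficients, so
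$$\sum_k|c_{\nu,k}|\ge N^{r+1}\sup_{N^2/8\le t\le N^2/4}|\hat\chi_B(t\theta_\nu)|.\tag{4.3}$$
We will use the following observation. Suppose that $m+1$ functions $\sin(a_st+b_s)$ each complete at least one period on an interval. Then at some point all have modulus at least $c(m)>0$, because each has modulus less than $c$ only on a proportion $O(c)$ of the interval.

*Case (a).* Use the windows with $\ell_s=0$ for $s>m+1$. There are at least $cN^m\kappa$ of them. With $\theta=\theta_\nu$,
$$|\hat\chi_B(t\theta)|=\prod_{s\le m+1}\frac{|\sin\pi t\theta_s|}{\pi t\theta_s}.$$
By the observation, the supremum in (4.3) is at least $cN^{-2m-2}/\kappa$. These windows contribute at least $c\Delta$, whereas (4.2) is at most $CN^{-2}/\kappa\le C\Delta/A_0$.

*Case (b).* There are at least $cN^{n-1}$ windows with $\Theta(\theta_\nu)=1$. At a frequency of modulus $u$, the Fourier transform of the disc is
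$$\frac{\rho J_1(2\pi\rho u)}{u}=\frac{\rho^{1/2}}{\pi u^{3/2}}\Big(\cos\big(2\pi\rho u-\tfrac{3\pi}4\big)+O\big((\rho u)^{-1}\big)\Big).$$
In each of the $m$ disc factors of $\hat\chi_B(t\theta_\nu)$, $u$ is proportional and comparable to $t$. For large $j$, the supremum in (4.3) is therefore at least $c\rho^{m/2}N^{-2-3m}$, with $c$ independent of $\rho$. The windows contribute at least $c\rho^{m/2}\Delta$, whereas (4.2) is at most $C\rho^m\Delta$. Take $\rho$ small.

*Case (c).* Let $a(v)$ be the $\ell^1$-norm of the Fourier coefficients of $v(4\,\cdot)$ on $[-\frac12,\frac12]$. By Fatou's lemma, $a(v)\to\infty$ as $v\to\chi_{[-1/2,1/2]}$ in $L^1$.

Use the windows with $0.3N\le\ell_2\le0.4N$ and $\ell_3=0$. Restrict $N^2(\widehat{\mathcal T_j}\Gamma_\nu)(\zeta L_\nu)$ to the line $\zeta_1=\frac14-\frac1{2N^2}$, $\zeta_3=0$. This does not increase the $\ell^1$-norm of the Fourier coefficients. On this line $\xi_1$ is a half-integer and $\xi_2=N(\ell_2\zeta_1+\zeta_2)$. The restriction is a constant of modulus at least $cN^{-2}$ times
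$$v(\zeta_2/\zeta_1)\,\big(1+O(N^{-1})\big)\,\big(1-e^{-2\pi iN(\ell_2\zeta_1+\zeta_2)}\big).$$
By the Riemann–Lebesgue lemma, each fixed Fourier coefficient of this function tends to that of $v(4\,\cdot)$, uniformly in $\ell_2$. For large $j$ the windows thus contribute at least $c\,a(v)\Delta$, with an absolute constant $c$. The bound (4.2) is $4C_W\Delta$, so it suffices that $a(v)$ be large. $\square$

*Proof of Theorem 2.2.* Since $g\in\mathcal F_j$, the pair $(U_j+g,T_j-g)$ is feasible for either problem. The shearlet coefficients of $T_j$ are $c_\eta-E_\eta$, so minimality gives
$$\sum_{\eta\in\mathcal D}\big(|c_\eta-E_\eta|-|c_\eta-E_\eta-g_\eta|\big)\le\|g\|_{1,\Phi}.$$
The function $z\mapsto|z|-|z-g_\eta|$ is 2-Lipschitz and has modulus at most $|g_\eta|$. Since $0\le\Theta\le1$, its value at $c_\eta$ is at least $\Theta(\theta_\nu)|c_\eta|-|g_\eta-\Theta(\theta_\nu)c_\eta|$. Lemmas 4.1 and 4.2 now imply
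$$\sum_{\eta\in\mathcal D}\min(|E_\eta|,|g_\eta|)\ge c\Delta.\tag{4.4}$$

For odd $n$, this gives $\|E\|_{1,\Psi}\ge c\Delta$. For even $n$, apply (4.4) with $\kappa_s=4^{-l_s}$ for all integers $0\le l_s\le j/(8m)$, $2\le s\le m+1$. There are at least $cj^m$ such choices, each has $\kappa\ge N^{-1/4}$, and the sets $\mathcal D$ are disjoint by (4.1). In both cases,
$$\|E\|_{1,\Psi}\ge c\,\mathcal L_jN^{r-1-m}.$$

For the $L^2$ bound, take $\kappa=1$ if $n$ is odd and $\kappa=A_0N^{-1/2}$ if $n$ is even, so that $\kappa\simeq N^{r-m}$. By (4.4), Hölder's inequality and Lemma 4.1,
$$c\Delta\le\sum_{\eta\in\mathcal D}|E_\eta|^{1/2}|g_\eta|^{1/2}\le\|E\|_{2,\Psi}^{1/2}\Big(\sum_{\eta\in\mathcal D}|g_\eta|^{2/3}\Big)^{3/4}\le C\|E\|_{2,\Psi}^{1/2}\,\Delta^{1/2}(N^{n-1}\kappa)^{1/4}.$$
Hence $\|E\|_{2,\Psi}\ge cN^{-1-(m+r)/2}$. Dividing by the denominators, given by (3.7) and Lemma 3.6, proves the theorem. $\square$

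**Remark 4.1.** We have not determined the exact $L^2$ rate for the band-limited problem (2.5) when $n\ge3$. In 3D it lies between $2^{-j}$ and $2^{-j/2}$. The local estimate does not apply there, because $\omega^yE$ need not belong to $\mathcal F_j$. We also do not know whether the factor $j^m$ in the $L^2$ bounds for even $n$ can be removed. Finally, conical tips and cusps are in general not of the form (2.2), and Lemma 3.4 does not cover them.
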